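\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leak}{\mathcal{E}}

\begin{document}
\title{The Risk Region of Fair Multi Task Federated Caching and Distribution Estimation over Arbitrary Capacitated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations (BSs) that cache virtual reality (VR) tiles can learn their users' demand faster by drawing on the requests seen at similar BSs. However, they must share links of limited capacity, so helping one BS can deprive another. This paper determines, up to logarithmic factors, which vectors of per-BS excess risks are achievable. The graph, link capacities, sample sizes and known pairwise discrepancy bounds are arbitrary, and a request may be anything from one tile to a full field of view (FOV). We show that whatever any interactive, network-coded protocol achieves is also achieved by adding up nonzero tile counts along randomly chosen trees, at a polylogarithmic cost in capacity. The loss in risk is a constant factor for clustered or planar discrepancies and a logarithmic factor in general. The trees can be computed in polynomial time. The result covers every agnostic fairness objective, and it gives the rates for estimating discrete distributions on an arbitrary network. The converse rests on a new interactive strong data processing inequality that can be iterated through nested subnetworks.
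\end{abstract}

\section{Introduction}
Edge caching lowers the latency of tiled VR video only if each base station (BS) knows which tiles its users will request. A single BS sees few requests, and demand differs between BSs. Tharakan and Fischione~\cite{tf25} therefore proposed that BSs learn personalized caches together over limited-capacity links. They weight each other's data according to pairwise discrepancies and are judged by the agnostic fairness objective of~\cite{mohri19}; see also~\cite{tf26}. The generalization bound in~\cite{tf25} does not involve the links, and the communication overhead is left there as an open direction. This leaves a basic question: on a given network, how well can each BS be served, given what the others also need?

Existing theory treats parts of this question. For instance, \cite{even22} finds the optimal sample complexity of personalized learning with known discrepancies, without link constraints. Communication-constrained minimax rates are known for means~\cite{duchi14,braverman16} and discrete distributions~\cite{acharya21}, when identically distributed data reach one estimator through a star or a blackboard. On general graphs, there are lower bounds for function computation~\cite{xu17,crr14} and optimality results for bandwidth-limited optimization~\cite{tyurin26}. Similarly, \cite{niesen12} approximates the capacity region for delivering content that is already cached.

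To our knowledge, the achievable risks have not been characterized for general networks with heterogeneous data. Cut-set bounds are not enough. A bit sent by a BS with few requests is worth much less than a bit sent after many requests have been pooled, and a network can pool at many nested scales.

To this end, we prove that the whole risk region is governed by a packing of trees (Theorem~\ref{thm:main}). The packing is realized by a simple algorithm, sparse forest averaging (SFA). We deduce approximate optima for all agnostic objectives, the price of serving all BSs at once, and the rates for discrete distribution estimation on any graph.

Furthermore, we extend the interactive strong data processing inequality of~\cite{lcv17,hlps19} to a party that already leaks information through other data (Theorem~\ref{thm:sdpi}). The existing leak is amplified only by a factor close to one, which lets us apply the inequality at every scale. We combine it with known graph tools: sparse covers~\cite{ap90}, random hierarchies~\cite{frt04} and multiplicative-weights packing as in~\cite{racke08}. Metric embeddings were used earlier for communication lower bounds in~\cite{crr14}.

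\section{System Model and Problem Formulation}
The $B\ge2$ BSs are the vertices of a connected simple graph $G=(\mathcal B,E)$. Link $e$ has a budget of $c_e\ge1$ bits, and $c(\partial U)$ is the total budget of the links leaving $U\subseteq\mathcal B$. The library has $F$ tiles, a cache holds $C$ tiles, and a request is a set of $s$ tiles. We assume
\[
1\le s\le C,\qquad F/10\le C\le F/2,
\]
and put $\rho=s/C$. The number $10$ affects only constants. Field-of-view (FOV) requests have $\rho$ of constant order, while $s=1$ is the classical single-file model.

BS $b$ holds $m_b\ge0$ requests drawn from an unknown distribution $\mathcal D_b$. All $M=\sum_bm_b\ge1$ requests are independent. Let $p_{b,f}$ be the probability that a request at $b$ contains tile $f$. A caching strategy is a vector $\bm\phi\in[0,1]^F$ with $\sum_f\phi_f\le C$. Its loss is the miss ratio
\[
\mathcal L_b(\bm\phi)=1-\langle\bm\phi,p_b\rangle/s .
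\]
We are given a pseudometric $v$ on $\mathcal B$. An instance $(\mathcal D_b)$ is \emph{admissible} if its discrepancies satisfy $\sup_{\bm\phi}|\mathcal L_b(\bm\phi)-\mathcal L_i(\bm\phi)|\le v_{b,i}$ for all $b,i$. Note that
\begin{equation}\label{eq:disc}
\frac{\|p_b-p_i\|_1}{20s}\le\sup_{\bm\phi}|\mathcal L_b(\bm\phi)-\mathcal L_i(\bm\phi)|\le\frac{\|p_b-p_i\|_1}{2s},
\end{equation}
where the lower bound uses $\phi_f=(C/F)\mathbf 1\{p_{b,f}>p_{i,f}\}$.

In a \emph{protocol}, the BSs know $G,c,m,v$ and share a random seed. The seed fixes a finite sequence of slots, each assigned to a link and a direction. In a slot, the sender transmits a symbol or stays silent, as a function of the seed, its requests and what it has received. For each seed, the full record of link $e$, including silences, may take at most $2^{c_e}$ values as the data vary. Rounds, computation and coding at relays are unrestricted. At the end, BS $b$ outputs a strategy $\widehat{\bm\phi}_b$. Its risk is
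\[
r_b=\sup_{\text{admissible}}\Big\{\E\,\mathcal L_b(\widehat{\bm\phi}_b)-\min_{\bm\phi}\mathcal L_b(\bm\phi)\Big\}.
\]
A profile $\bm\eps\in(0,\infty)^B$ is \emph{achievable} with budgets $c$ if one protocol has $r_b\le\eps_b$ for all $b$. For a set $\Lambda$ of probability vectors on $\mathcal B$, the fair learning problem is
\begin{equation}\label{eq:fair}
R_\Lambda(c)=\inf_{\text{protocols}}\ \sup_{\mathbf w\in\Lambda}\ \sum_bw_br_b .
\end{equation}
We describe all achievable profiles, which treats every $\Lambda$ at once. Throughout, $L=\log_2(BFM)$, information is measured in nats, and $K$ denotes absolute constants.

\section{SFA Algorithm}
SFA estimates the popularity of each tile by adding counts along a tree and delivering the total to the BSs that need it. Zero counts are not sent during collection. The main result uses three notions: (i) plans, (ii) congestion, and (iii) covers.

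\begin{defn}[Plan]
A task is a triple $(A,S,N)$ with $S\subseteq A\subseteq\mathcal B$ and an integer $N\ge1$. A plan for it has two parts.
\begin{itemize}
\item Vertex-disjoint rooted collection trees in $G$. On each tree exactly $N$ requests are marked, all held by BSs of $A$ that lie on that tree.
\item A delivery forest in $G$ that contains every $b\in S$ with $m_b<N$ and has exactly one root in each component.
\end{itemize}
Let $n_e$ count the marked requests whose path to their root uses $e$. The load of $e$ is
\[
x_e=\min\{1,\rho n_e\}+\mathbf 1\{e\text{ is in the delivery forest}\}.
\]
\end{defn}
The first term is a rent-or-buy cost~\cite{km00}. A link that carries few requests in effect forwards them, and a link that carries many sends one count per tile.

\begin{defn}[Congestion]
A design for $\bm\eps$ is a list of tasks with disjoint nonempty sets $S$, each with a probability distribution on its plans. Every $b$ with $\eps_b<1$ must lie in the set $S$ of a task with
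\[
\mathrm{diam}_v(A)\le\eps_b,\qquad \rho N\ge\eps_b^{-2}.
\]
The congestion of the design is $\max_e(C/c_e)\sum_{\mathrm{tasks}}\E\,x_e$.
\end{defn}

\begin{defn}[Cover]
For $D,T\ge1$, we say that $v$ has $(D,T)$-covers if the following holds for every $\delta>0$. There are at most $T$ families, each consisting of disjoint sets of diameter at most $D\delta$, such that every closed ball of radius $\delta$ lies in one of the sets.
\end{defn}
Ultrametrics, which describe hierarchically clustered demand, have $D=T=1$. Planar Euclidean distances have $D,T=O(1)$, by shifted grids. Every $v$ has $D,T=O(\log B)$, by the ball carving of~\cite{ap90}, recalled in Appendix~\ref{app:conv}.

\subsection{Theoretical Guarantees \& Proposed Algorithm}
\begin{theorem}[Risk region]\label{thm:main}
Let $v$ have $(D,T)$-covers.
\begin{enumerate}
\item[(a)] Given a design for $\bm\eps$ of congestion at most $\kappa$, SFA achieves $25\bm\eps$ with budgets $KL(\kappa+L)c$.
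\item[(b)] If any protocol achieves $\bm\eps$ with budgets $c$, then there is a design for $200D\bm\eps$ of congestion at most $\kappa^*=KTL^6$. It can be computed in randomized polynomial time from the model parameters, $\bm\eps$ and the covers.
\end{enumerate}
Hence, whenever $\bm\eps$ is achievable with budgets $c$, SFA achieves $O(D)\bm\eps$ with budgets $\Gamma c$, where $\Gamma=O(TL^7)$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:ach}, \ref{app:cut} and~\ref{app:conv}.
\end{IEEEproof}

\begin{remark}
The guarantee holds for each BS separately, and its factors are at most polylogarithmic however uneven the capacities, sample sizes and targets are. The exponent of $L$ has not been optimized.
\end{remark}

\begin{algorithm}[t]
\caption{SFA Algorithm}\label{alg:sfa}
\begin{algorithmic}[1]
\For{each task $(A,S,N)$ and each tile $f$}
\State Draw a plan independently, using the shared seed.
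\State On each collection tree, add up toward the root the number of marked requests that contain $f$. Stay silent when the count is zero.
\State Send each root's total along the delivery forest.
\State Each $b\in S$ sets $\widehat p_{b,f}$ to its total divided by $N$. If $m_b\ge N$, it counts $N$ of its own requests instead.
\EndFor
\State Each BS in a set $S$ caches the $C$ tiles with the largest $\widehat p_{b,f}$. The other BSs cache arbitrarily.
\Statex Throughout, link $e$ falls silent once it has carried $Q_e=\lceil60\kappa c_e+2\log_2(B^2M)\rceil$ counts.
\end{algorithmic}
\end{algorithm}

The main work is part (b). We partition the network hierarchically and bound the information about the demand that each part can emit. At each level, we remove the data that are too thinly spread to be useful at that level. The following theorem bounds the cost of one removal. In it, $\theta$ is the demand, $\zeta$ is the removed data, and $\Pi$ is the traffic across the boundary of a part.

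\begin{theorem}[Robust interactive data processing]\label{thm:sdpi}
There are absolute constants $\beta_0,K_0>0$ with the following property. Let $(\theta,\zeta,\Pi)$ have law $P$, where $\theta,\zeta\in\{\pm1\}^n$ and $\Pi$ takes finitely many values. Suppose $(\theta,\zeta)$ has a positive law
\[
p(\theta,\zeta)=\prod_{j=1}^n u_j(\theta_j)w_j(\zeta_j)e^{\beta_j\theta_j\zeta_j},\qquad|\beta_j|\le\beta .
\]
Let $\chi(\pi,\theta),\psi(\pi,\zeta)\ge0$ satisfy $\sum_\pi\chi\psi=1$ for all $\theta,\zeta$. Put $\bar\psi(\pi)=\sum_\zeta p_\zeta(\zeta)\psi(\pi,\zeta)$. If $0<\gamma<1$ and $\beta\le\beta_0\gamma$, then
\begin{multline*}
(1-\gamma)\,\KL(P_{\theta\Pi}\,\|\,p_\theta\chi\bar\psi)\\
\le\KL(P\,\|\,p\chi\psi)+K_0\beta^2H(\Pi)/\gamma .
\end{multline*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sdpi}.
\end{IEEEproof}

When $P=p\chi\psi$, as for the transcript of a two-party protocol on inputs $\theta$ and $\zeta$, this is an entropy form of the inequality in~\cite{hlps19}, up to a constant. The new point is the error term with coefficient $1/(1-\gamma)$. Taking $\gamma$ of order $1/\log B$ allows $\log B$ iterations at a constant total loss.

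\section{Consequences}
\begin{corollary}[Fair objectives]
Let $R^*_\Lambda$ be the infimum of $\sup_{\mathbf w\in\Lambda}\sum_bw_b\eps_b$ over profiles that have a design of congestion at most $\kappa^*$. For every $\Lambda$,
\[
R_\Lambda(\Gamma c)/25\le R^*_\Lambda\le200D\,R_\Lambda(c).
\]
\end{corollary}
This is immediate from Theorem~\ref{thm:main}. Next, we compare serving all BSs with devoting the whole network to one.

\begin{corollary}[Price of fairness]\label{cor:price}
Suppose the BSs form $q$ groups, with $v=0$ inside each group. Suppose that for each $b$ some protocol, which may depend on $b$, has $r_b\le\eps_b$ with budgets $c$. Then SFA achieves $O(D)\bm\eps$ at all BSs together with budgets $q\Gamma c$. A factor of order $q$ is necessary on some networks.
\end{corollary}
The proof is in Appendix~\ref{app:conv}. For homogeneous demand, $q=D=T=1$. Thus, on every network, fairness then costs only a polylogarithmic factor in capacity and a constant factor in risk.

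\begin{corollary}[Discrete distributions]
Let each BS sample from a distribution on $F\ge2$ symbols, with pairwise total variation distances bounded by $v$. Let $r_b$ be the worst-case expected total variation error of its estimate. Then Theorem~\ref{thm:main} holds with $s=1$ and $C=\lfloor F/2\rfloor$, up to changes in the constants.
\end{corollary}
\begin{IEEEproof}
Appendix~\ref{app:ach} bounds $\E\|\widehat p_b-p_b\|_1$. Replacing $\widehat p_b$ by the nearest distribution at most doubles this error and keeps it bounded when a link falls silent. Conversely, an estimate gives a cache by~\eqref{eq:plug} below, and the instances in Appendix~\ref{app:cut} satisfy the total variation constraints.
\end{IEEEproof}

As a check, take a star with $v=0$ and $g$ leaves, each with $m$ requests and budget $c$. The hub has no data and is the only BS with a target $\eps<1$. It needs $N=\lceil1/(\rho\eps^2)\rceil\le gm$ requests. Every plan has total load at least $\max\{1,N\min(\rho,1/m)\}$. Choosing $\lceil N/m\rceil$ random leaves attains this within a factor of two. The least congestion is therefore of order
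\[
\frac{C}{gc}\max\Big\{1,\frac{\eps^{-2}}{\max(1,\rho m)}\Big\}.
\]
For $s=1$, this agrees with the star rates of~\cite{acharya21}, up to logarithmic factors in the budget. Counting the bits that enter the hub gives only $C/(gc)$.

\section{Conclusion}
This paper characterized the risks that BSs can achieve together over an arbitrary capacitated network. Interaction and network coding gain at most logarithmic factors over adding counts along trees, for every request size and every agnostic objective. The result assumes that discrepancy bounds are known and that a cache holds a constant fraction of the library. Removing these assumptions, reducing the exponent of $L$, and deciding whether the factor $D$ is needed remain open.

\appendices
\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:ach}
First ignore the limits $Q_e$. Let $b$ have $\eps_b<1$ and task $(A,S,N)$; other BSs need nothing, since excess loss is at most one. Let $\bm\phi_b^*$ be optimal for $b$. As $\widehat{\bm\phi}_b$ maximizes $\langle\bm\phi,\widehat p_b\rangle$,
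\begin{equation}\label{eq:plug}
\langle\bm\phi_b^*-\widehat{\bm\phi}_b,p_b\rangle
\le\langle\bm\phi_b^*-\widehat{\bm\phi}_b,p_b-\widehat p_b\rangle\le\|\widehat p_b-p_b\|_1 .
\end{equation}
Let $\alpha_i$ be the expected fraction of the $N$ requests used by $b$ that come from $i$. It is the same for every tile. Given the plan for tile $f$, the estimate $\widehat p_{b,f}$ has some mean $\bar p_f$ and variance at most $\bar p_f/N$. Moreover $\sum_f\E\bar p_f=\sum_{i,f}\alpha_ip_{i,f}=s$. By Jensen's inequality, Cauchy--Schwarz and~\eqref{eq:disc},
\begin{align*}
\frac{\E\|\widehat p_b-p_b\|_1}{s}
&\le\sqrt{\frac{F}{sN}}+\sum_{i\in A}\alpha_i\frac{\|p_i-p_b\|_1}{s}\\
&\le(\sqrt{10}+20)\eps_b .
\end{align*}

Now fix the data. Since $n_e$ requests contain at most $\min\{F,sn_e\}$ distinct tiles, the expected number of counts on $e$ is at most $F\sum_{\mathrm{tasks}}\E x_e\le10\kappa c_e$. This number is a sum of independent variables in $[0,2]$, one for each task and tile. As $Q_e$ is at least six times the mean, the Chernoff bound shows that it is exceeded with probability at most $2^{-Q_e/2}\le1/(B^2M)$. The limits therefore change the run with probability at most $1/M$. This is at most $\eps_b$, because $M\ge N\ge\eps_b^{-2}$. Hence $r_b\le25\eps_b$.

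Finally, link $e$ has at most $2BF$ slots, of which at most $Q_e$ carry a number in $\{0,\dots,M\}$. Its record takes at most $(2BF(M+1)+1)^{Q_e}$ values, which gives the stated budget.

\section{Proof of Theorem~\ref{thm:sdpi}}\label{app:sdpi}
We compare three strengths of correlation: zero, the true one, and $1/\gamma$ times the true one. A comparison of three correlations also underlies~\cite{cr12}. Step 3 adapts the tensorization argument of~\cite{lcv17,hlps19}.

We use Sinkhorn's theorem~\cite{sinkhorn67}: given two laws on finite sets and a real function $\Phi$, exactly one coupling has the form $u(\theta)w(\zeta)e^{\Phi(\theta,\zeta)}$ with $u,w\ge0$. This coupling maximizes $\E\Phi-I(\theta;\zeta)$, since any other coupling falls short by its divergence from this one.

\emph{Step 1: one pair of signs.} Let $\Psi(\tau,x,y)$ be the mutual information of the Sinkhorn coupling of two signs with means $x,y\in[-1,1]$ and $\Phi=\tau\theta\zeta$. This coupling is
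\[
\tfrac14(1+x\theta)(1+y\zeta)\big(1+\xi(\theta-x)(\zeta-y)\big),
\]
provided that $\sum_{\theta,\zeta}\theta\zeta\ln(1+\xi(\theta-x)(\zeta-y))=4\tau$. At $\xi=0$, the left side vanishes and has derivative $4$. By the implicit function theorem and compactness, the solution $\xi(\tau,x,y)$ is analytic near $\{0\}\times[-1,1]^2$ and vanishes at $\tau=0$. Now
\[
\Psi=\sum_{\theta,\zeta}\tfrac14(1+x\theta)(1+y\zeta)\,\lambda\big(\xi(\theta-x)(\zeta-y)\big),
\]
where $\lambda(z)=(1+z)\ln(1+z)-z$ has a double zero at $0$. So $\Psi/\tau^2$ is analytic there. For some $\beta_0\le1/2$ and all $|\tau|\le\beta_0$, the Hessian of $\Psi$ in $(x,y)$ thus has norm at most $K\tau^2$. By Taylor's theorem, any random $x,y\in[-1,1]$ satisfy
\begin{equation}\label{eq:hess}
\Psi(\tau,\E x,\E y)-\E\Psi(\tau,x,y)\le K\tau^2(\mathrm{Var}\,x+\mathrm{Var}\,y).
\end{equation}

\emph{Step 2: interpolation.} We may assume that $\Delta=\KL(P\|p\chi\psi)$ is finite. Let $\Phi=\sum_j\beta_j\theta_j\zeta_j$. For $t\in[\gamma,1]$, let $p^t$ be the Sinkhorn coupling of $p_\theta$ and $p_\zeta$ for $\Phi/t$. It is a product over $j$, and $p^1=p$. Let $\mathcal N$ be the set of laws $\nu$ with $\nu_{\theta\Pi}=P_{\theta\Pi}$ and $\nu_{\zeta\Pi}=P_{\zeta\Pi}$. Define
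\begin{align*}
f(t)={}&\max_{\nu\in\mathcal N}\{\E_\nu\Phi-tI_\nu(\theta;\zeta|\Pi)\}\\
&-\{\E_{p^t}\Phi-tI_{p^t}(\theta;\zeta)\}.
\end{align*}
Put $\nu^0=P_\Pi P_{\theta|\Pi}P_{\zeta|\Pi}$ and $\Delta_0=\KL(\nu^0\|p_\theta p_\zeta\chi\psi)$. Summing out $\zeta$ shows that $\KL(P_{\theta\Pi}\|p_\theta\chi\bar\psi)\le\Delta_0$.

The logarithm of $\nu^0/(p_\theta p_\zeta\chi\psi)$ is a function of $(\theta,\pi)$ plus a function of $(\zeta,\pi)$. It therefore has the same finite mean $\Delta_0$ under every $\nu\in\mathcal N$. Likewise, $\ln(p^t/(p_\theta p_\zeta))-\Phi/t$ has the same mean under $\nu$ as under $p^t$. Consequently
\[
\min_{\nu\in\mathcal N}\KL(\nu\|p^t\chi\psi)=\Delta_0-f(t)/t .
\]
At $t=1$, the choice $\nu=P$ gives $\Delta_0\le\Delta+f(1)$. At $t=\gamma$, the left side is nonnegative, so $f(\gamma)_+\le\gamma\Delta_0$. Hence
\begin{equation}\label{eq:three}
(1-\gamma)\Delta_0\le\Delta+f(1)_+-f(\gamma)_+ .
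\end{equation}
Both terms of $f$ are maxima of affine functions of $t$ with bounded slopes. So $f$ is Lipschitz, and for almost every $t$,
\[
f'(t)=I_{p^t}(\theta;\zeta)-I_\nu(\theta;\zeta|\Pi),
\]
where $\nu$ is the maximizer at $t$.

\emph{Step 3: the derivative.} Fix such a $t$ with $f(t)>0$. By Sinkhorn's theorem, $\nu(\theta,\zeta|\pi)=u_\pi(\theta)w_\pi(\zeta)e^{\Phi/t}$. The calculation of Step 2 also gives
\begin{align}
\KL(\nu\|p^t\otimes P_\Pi)&=I(\theta;\Pi)+I(\zeta;\Pi)-f(t)/t\nonumber\\
&\le2H(\Pi).\label{eq:2H}
\end{align}
Let $R_j=(\Pi,\theta_{<j},\zeta_{>j})$, $x_j=\E_\nu[\theta_j|R_j]$ and $y_j=\E_\nu[\zeta_j|R_j]$. Given $R_j$, the sums over $\theta_{>j}$ and $\zeta_{<j}$ factorize. The conditional law of $(\theta_j,\zeta_j)$ is thus a Sinkhorn coupling with $\tau=\beta_j/t$. By the chain rule,
\begin{align*}
I_\nu(\theta;\zeta|\Pi)&\ge\sum_jI_\nu(\theta_j;\zeta_j|R_j)\\
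&=\sum_j\E\,\Psi(\beta_j/t,x_j,y_j).
\end{align*}
Since $I_{p^t}(\theta;\zeta)=\sum_j\Psi(\beta_j/t,\E x_j,\E y_j)$, \eqref{eq:hess} yields
\[
f'(t)\le K(\beta/t)^2(\|\tilde x\|^2+\|\tilde y\|^2).
\]
Here a tilde denotes centering, and $\|z\|^2=\sum_j\E z_j^2$.

Under $p^t$, the mean of $\theta_j$ given $\zeta$ has the form $\tanh(\mathrm{const}+\beta_j\zeta_j/t)$. It is an affine function of $\zeta_j$, with a slope $a_j$ satisfying $|a_j|\le\beta/t\le1/2$. Expand~\eqref{eq:2H} by the chain rule in the order $(\Pi,\zeta),\theta_1,\dots,\theta_n$. Apply Pinsker's inequality to the term for $\theta_j$, and then Jensen's inequality to reduce the conditioning to $R_j$. This gives
\[
\sum_j\E(\tilde x_j-a_j\tilde y_j)^2\le4H(\Pi).
\]
Thus $\|\tilde x\|\le\frac12\|\tilde y\|+2\sqrt{H(\Pi)}$. The order $(\Pi,\theta),\zeta_n,\dots,\zeta_1$ gives the same bound with $x$ and $y$ exchanged. Both norms are therefore at most $4\sqrt{H(\Pi)}$.

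We conclude that $(f_+)'(t)\le K_0\beta^2H(\Pi)/t^2$ almost everywhere. Integrating over $[\gamma,1]$ and using~\eqref{eq:three} proves the theorem.

\section{A Multi-Level Cut Inequality}\label{app:cut}
Fix $\delta\le1/8$ and put $N=\lfloor1/(64\rho\delta^2)\rfloor\ge1$. Let $A_1,A_2,\dots$ be disjoint sets of BSs. Let $S_a\subseteq A_a$ consist of BSs whose closed $\delta$-balls under $v$ lie in $A_a$. Assume that a protocol with budgets $c$ has $r_b\le\delta/8$ on every $S_a$. Call $b\in S_a$ a \emph{client} of $a$ if $m_b<N$.

For a small absolute constant $\sigma_0\le1$, set
\[
h=\lceil\log_2B\rceil,\qquad\sigma=\sigma_0/h^3,\qquad\eta_d=\sigma2^{-d}.
\]
Let $d_0$ be the largest integer $d\ge1$ with $\eta_d\ge h/\min\{B,\rho N\}$, or $0$ if there is none. Then $d_0\le h$ and
\begin{equation}\label{eq:d0}
\min\{B,\rho N\}\,2^{-d_0}\le2h/\sigma .
\end{equation}

Let $(\mathcal P_k)_{k\in\mathbb Z}$ be partitions of $\mathcal B$, with $\mathcal P_{k-1}$ refining $\mathcal P_k$. A part is always considered together with its level. For $U\in\mathcal P_k$, the parts of $\mathcal P_{k-d}$ inside $U$ are said to have \emph{depth} $d$.

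We \emph{prune} $A_a\cap U$ as follows. For $d=d_0,\dots,1$ and each part $W$ of depth $d$, discard the surviving BSs of $A_a\cap W$ if together they hold at most $\eta_dN$ requests. The final survivors form the \emph{core}. We call $U$ \emph{rich} for $a$ if the core holds at least $N$ requests, and \emph{poor} otherwise. Let $J(U)$ be the set of $a$ for which $U$ is poor and contains a client of $a$.

\begin{lemma}\label{lem:cut}
For every $J\subseteq J(U)$,
\[
C|J|\le16\,c(\partial U)+\frac{\Sigma_U}{h},
\]
where $\Sigma_U=\sum_{d=1}^{d_0}2^{-d}\sum_{W\text{ of depth }d}c(\partial W)$. The risk assumption is needed only at one client in $U$ for each $a\in J$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: instances.} Group $2C$ tiles into $C$ pairs. Let $\theta$ consist of $n=C|J|$ independent uniform signs $\theta_{a,l}$, one for each $a\in J$ and each pair $l$. For $i\in A_a$ with $a\in J$, put
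\[
\delta_i=\min\{\delta,\ v(i,\mathcal B\setminus A_a)\}.
\]
Put $\delta_i=0$ at all other BSs. A request at $i$ selects $s$ pairs uniformly at random. From each selected pair $l$ it takes one tile, according to an independent sign of mean $\delta_i\theta_{a,l}$.

If $i,i'$ lie in the same set $A_a$, then $|\delta_i-\delta_{i'}|\le v_{i,i'}$. Otherwise $\delta_i,\delta_{i'}\le v_{i,i'}$. In both cases $\|p_i-p_{i'}\|_1/(2s)\le v_{i,i'}$, so the instance is admissible for every $\theta$.

Choose a client $b\in U$ for each $a\in J$. It has $\delta_b=\delta$. Let it guess $\theta_{a,l}$ according to which tile of pair $l$ has the larger cache entry. The paired tiles have probabilities $\rho(1\pm\delta)/2$, so
\begin{align*}
\langle\bm\phi_b^*-\widehat{\bm\phi}_b,p_b\rangle
&\ge\langle\bm\phi_b^*-\widehat{\bm\phi}_b,\,p_b-(\rho/2)\mathbf 1\rangle\\
&\ge(\rho\delta/2)\cdot\#\{\text{wrong guesses}\}.
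\end{align*}
On average, at most $n/4$ guesses are therefore wrong in total. Fix the seed, and the data outside $\bigcup_{a\in J}A_a$, so that this remains true; both are independent of $\theta$. Let each chosen client finally send its guesses to a silent observer outside the network.

\emph{Step 2: leaks.} For $W\subseteq\mathcal B$, let $X_W$ be its data. Let $\Pi_W$ be the sequence of symbols entering or leaving $W$, including silences and guesses. If $n_W$ guesses are made in $W$, then $H(\Pi_W)\le c(\partial W)+n_W$.

A deterministic rule for $W$ chooses each outgoing symbol as a function of the earlier boundary symbols. Identify it with the indicator function of the sequences $\pi$ consistent with it. A \emph{strategy} is a convex combination of such indicators. Two facts hold for deterministic rules, and hence for strategies by multilinearity. First, strategies $\psi$ for $W$ and $\chi$ for its complement satisfy $\sum_\pi\chi\psi=1$. Second, multiplying strategies for disjoint sets and summing out the symbols between them gives a strategy for their union.

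Let $g_W(\pi,X_W)$ be the rule that $W$ follows. For a function $Y$ of $X_W$, put
\[
\psi_W^*(\pi|\theta,Y)=\E[g_W(\pi,X_W)\,|\,\theta,Y].
\]
Define $\chi_W(\pi|\theta)$ in the same way for the complement, conditioning on $\theta$ only. The BSs have independent data given $\theta$, so $P(\Pi_W=\pi|\theta,Y)=\chi_W\psi^*_W$. Define the \emph{leak}
\[
\leak_W(Y)=\min_\psi\KL\big(P_{\theta Y\Pi_W}\,\|\,P_{\theta Y}\,\chi_W\psi\big),
\]
where the strategy $\psi$ may depend on $Y$ but not on $\theta$. The divergence equals $\E\ln(\psi_W^*/\psi)$, and $\leak_W(X_W)=0$. We need three further properties.

(i) If $W$ is the disjoint union of sets $W_i$, and $Y=(Y_i)$ with $Y_i$ a function of $X_{W_i}$, then
\[
\leak_W(Y)\le\sum_i\leak_{W_i}(Y_i).
\]
Indeed, the symbols on all the boundaries have conditional law $\chi_W\prod_i\psi^*_{W_i}$. With optimal $\psi_i$, its divergence from $\chi_W\prod_i\psi_i$ is the right side. Now sum out the internal symbols.

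(ii) For any function $V$ of $X_W$,
\[
\leak_W(Y)\le\leak_W(Y,V)+I(\theta;V|Y).
\]
Indeed, the right side is the divergence of $P_{\theta YV\Pi_W}$ from $P_{\theta Y}P_{V|Y}\chi_W\psi$, with $\psi$ optimal for $(Y,V)$. Now sum out $V$.

(iii) We have
\[
I(\theta;\Pi_W)\le I(\theta;Y)+\leak_W(Y)+c(\partial W).
\]
To see this, let the strategy $\chi'$ play a uniformly chosen one of the at most $2^{c(\partial W)}$ possible incoming sequences. Then $\chi_W\le2^{c(\partial W)}\chi'$ on the support of $\Pi_W$. The law $\chi'\psi$ does not depend on $\theta$, so $I(\theta;\Pi_W|Y)\le\KL(P_{\theta Y\Pi_W}\|P_{\theta Y}\chi'\psi)\le\leak_W(Y)+c(\partial W)$.

\emph{Step 3: one removal.} Prune for all $a\in J$. For a part $W$ of depth $d\in\{1,\dots,d_0\}$, let $Z_W$ be the data discarded at $W$. Let $Y_W$ be the data in $W$ that survive this step.

For a coordinate $j=(a,l)$, let $z_j$ be the vector of signs that the requests of $A_a$ in $Z_W$ show at pair $l$. Given the selected pairs, its likelihood is proportional to $e^{\theta_j\lambda_j}$. Here $\lambda_j$ is the sum of these signs, a sign from BS $i$ having weight $\operatorname{artanh}\delta_i\le2\delta$.

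Let $O$ record the selected pairs, and each $z_j$ up to a global sign. By symmetry, $O$ is independent of $(\theta,Y_W)$. It determines $\beta_j=|\lambda_j|$. Given $O$, the vector $z_j$ is specified by one sign $\zeta_j$. Given also $\theta$, these signs are independent, with laws proportional to $e^{\beta_j\theta_j\zeta_j}$.

Given $\theta$, the variable $\lambda_j$ is a sum of at most $\eta_dN$ independent terms. Each is bounded by $2\delta$ and is nonzero with probability at most $\rho$. Since $\rho N\delta^2\le1/64$, the sum has mean at most $\eta_d/32$ in absolute value and variance at most $\eta_d/16$. Also, $d\le d_0$ gives $\delta^2\le\eta_d/(64h)$. By Bernstein's inequality, with probability at least $1-2e^{-10h}$,
\[
\beta_j\le\frac{\eta_d}{32}+\sqrt{\frac{20h\eta_d}{16}}+\frac{80h\delta}{3}\le5\sqrt{h\eta_d}=:\beta .
\]
Let $V$ consist of $O$ and the signs $\zeta_j$ with $\beta_j>\beta$. Then $I(\theta;V|Y_W)\le2ne^{-10h}$. At those coordinates, and where $z_j$ is empty, replace $\zeta_j$ by an independent fair sign and set $\beta_j=0$.

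Given $(Y_W,V)$, the law of $(\theta,\zeta)$ now has the form required in Theorem~\ref{thm:sdpi}, and $\zeta$ determines $Z_W$. Take $\gamma=1/(2h)$. Then $\beta/\gamma\le10\sqrt{\sigma_0}\le\beta_0$ for small $\sigma_0$. Apply the theorem conditionally, with $\chi=\chi_W$ and with $\psi$ optimal for $\leak_W(Y_W,Z_W)$. The function $\bar\psi$ is a strategy that depends only on $(Y_W,V)$. Averaging and using (ii), we obtain
\begin{multline}\label{eq:rec}
\leak_W(Y_W)\le2ne^{-10h}\\
+\frac{\leak_W(Y_W,Z_W)+50K_0h^2\eta_dH(\Pi_W)}{1-\gamma}.
\end{multline}

\emph{Step 4: iteration.} At depth $d_0$, the pair $(Y_W,Z_W)$ is all the random data in $W$, so its leak is zero. At smaller depths, it is the collection of the $Y_{W'}$ over the children $W'$ of $W$, and (i) applies. Property (i) also applies to the data $Y_U$ of the cores.

We have $(1-\gamma)^{-h}\le2$. There are at most $Bh$ parts of positive depth, and $\sum_Wn_W=n$ at each depth. Iterating~\eqref{eq:rec} therefore gives, for small $\sigma_0$,
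\begin{align*}
\leak_U(Y_U)&\le100K_0h^2\sigma(\Sigma_U+n)+4Bhne^{-10h}\\
&\le\Sigma_U/(64h)+n/32 .
\end{align*}
If $d_0=0$, this holds because the leak is zero.

Each core holds fewer than $N$ requests. Each request has divergence at most $s\delta^2$ from a request with unbiased signs. So $I(\theta;Y_U)\le|J|Ns\delta^2\le n/64$. On the other hand, $\Pi_U$ contains the guesses, of which at most a quarter are wrong on average. Fano's inequality for each sign and concavity of the binary entropy give $I(\theta;\Pi_U)\ge0.13n$. By (iii),
\[
0.13n\le3n/64+\Sigma_U/(64h)+c(\partial U),
\]
which implies the lemma.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:price}}\label{app:conv}
Keep the setting of Appendix~\ref{app:cut}. Give the links arbitrary lengths $\ell_e>0$. In the next two lemmas, distances are shortest-path distances for $\ell$.

By~\cite{frt04}, one can sample in polynomial time nested partitions $(\mathcal P_k)$ with the following properties. Parts of $\mathcal P_k$ have diameter at most $2^k$. For any two points, the expected sum of $2^k$ over the levels that separate them is at most $Kh$ times their distance. By Markov's inequality, we can thus find a hierarchy with
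\begin{equation}\label{eq:frt}
\Omega:=\sum_k2^k\sum_{U\in\mathcal P_k}c(\partial U)\le Kh\sum_e\ell_ec_e .
\end{equation}

\begin{lemma}\label{lem:tree}
If $U\in\mathcal P_k$ is rich for $a$, there is a collection tree with $N$ marked requests from $A_a$ and
\[
\sum_e\ell_e\min\{1,\rho n_e\}\le8h2^k/\sigma .
\]
All its vertices lie within distance $2^k$ of $U$.
\end{lemma}
\begin{IEEEproof}
Let the core hold $\mu\ge N$ requests. List the parts of depth $d_0$ that meet the core in depth-first order, and choose a representative BS in each. A part of depth $d\ge1$ that meets the core holds more than $\eta_dN$ core requests. Hence at most $\mu/(\eta_dN)$ consecutive pairs of representatives are first separated at depth $d$. Each such pair is at distance at most $2^{k-d+1}$. The walk through all representatives thus has length at most $2h2^k\mu/(\sigma N)$.

If one listed part holds at least $N$ core requests, use it alone. Otherwise, cut the list greedily into runs holding between $N$ and $2N$ core requests, leaving fewer than $N$ over. There are at least $\mu/(3N)$ runs, so the walk through one of them has length at most $6h2^k/\sigma$.

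Mark $N$ core requests in the chosen part or run. Take a spanning tree of its walk as a trunk, and root it anywhere. Attach the BSs with marked requests by a shortest-path forest grown from the trunk. Each is within $2^{k-d_0}$ of the trunk. Since $x\mapsto\min\{1,\rho x\}$ is subadditive, the attached edges cost at most $\min\{B,\rho N\}2^{k-d_0}$. By~\eqref{eq:d0}, this is at most $2h2^k/\sigma$. Every vertex used lies on a path of length at most $2^k$ that starts in $U$.
\end{IEEEproof}

\begin{lemma}\label{lem:oracle}
The tasks $(A_a,S_a,N)$ have plans whose loads satisfy
\[
C\sum_{a,e}\ell_ex^{(a)}_e\le Kh^5\sum_e\ell_ec_e .
\]
\end{lemma}
\begin{IEEEproof}
Multiply Lemma~\ref{lem:cut} by $2^k$ and sum over all parts and levels. Each depth $d$ contributes $\Omega/h$, so
\begin{equation}\label{eq:sum}
C\sum_k2^k\sum_{U\in\mathcal P_k}|J(U)|\le17\,\Omega .
\end{equation}
As this sum is finite, the part containing a client is rich at all sufficiently high levels. At sufficiently low levels it is a poor singleton.

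Fix $a$, and choose a center in every part. For each $U\in\mathcal P_k$ with $a\in J(U)$, join its center to the center of its parent by a shortest path. This has length at most $2^{k+1}$. Call the parent a \emph{candidate} if it is rich for $a$. Every client is now joined to the center of a candidate.

Process the candidates by increasing level. Keep the tree from Lemma~\ref{lem:tree} if it is vertex-disjoint from the trees already kept. The tree of a level-$k$ candidate lies within $2^{k+1}$ of its center. It is either kept or meets a kept tree of level at most $k$. So some kept root is within $6\cdot2^k$ of that center; join the two by a shortest path.

The joining paths connect every client to a kept root. A breadth-first search from the roots within their union gives a delivery forest. Charge each candidate to a child $U$ with $a\in J(U)$. Then
\[
\sum_e\ell_ex_e^{(a)}\le\Big(7+\frac{8h}{\sigma}\Big)\sum_k\ \sum_{U\in\mathcal P_k:\,a\in J(U)}2^{k+1}.
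\]
Sum over $a$, and use \eqref{eq:sum}, \eqref{eq:frt} and $\sigma=\sigma_0/h^3$.
\end{IEEEproof}

\emph{From lengths to congestion.} Start with $y_e=0$. Apply Lemma~\ref{lem:oracle} with $\ell_e=\exp(y_e)/c_e$, and put $z_e=(C/c_e)\sum_ax_e^{(a)}$. Give these plans the largest weight $\omega$ such that $\omega\max_ez_e\le1$ and the total weight assigned is at most one. Add $\omega z$ to $y$, and repeat until the total weight is one.

Since $\exp(u)\le1+2u$ on $[0,1]$, each step multiplies $\sum_e\exp(y_e)$ by at most $\exp(2\omega Kh^5)$. At the end,
\[
\max_ey_e\le2Kh^5+\ln|E|=O(h^5),
\]
and this maximum is the congestion of the resulting distributions. Every step but the last raises some $y_e$ by one, so there are $O(|E|h^5)$ steps. In each step, only polynomially many levels give nontrivial paths. The construction thus takes expected polynomial time, and it never consults the protocol.

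\emph{All scales.} Let $\bm\eps$ be achievable. For each $b$ with $200D\eps_b<1$, let $\delta$ be the power of two in $[8\eps_b,16\eps_b)$. Then $\delta\le1/8$. Assign $b$ to one set $A_a$ of the cover at scale $\delta$ that contains its $\delta$-ball. This defines the sets $S_a$, and we drop the empty ones. We have
\[
\mathrm{diam}_v(A_a)\le16D\eps_b,\qquad
\rho N\ge\frac1{128\delta^2}\ge(200\eps_b)^{-2}.
\]
The tasks therefore form a design for $200D\bm\eps$. Each family at each scale contributes congestion $O(h^5)$. Any scale in use has $N\le M$, because each of its BSs either holds $N$ requests or lies in a rich part. Hence $\delta\ge(128M)^{-1/2}$, and there are $O(L)$ scales. The total congestion is $O(TLh^5)=O(TL^6)$. This proves Theorem~\ref{thm:main}(b).

\emph{Covers for arbitrary $v$.} To build one family, let $\mathcal X$ be the BSs whose $\delta$-balls are not yet covered. Pick $i\in\mathcal X$. Let $r\ge0$ be the least integer such that the ball of radius $2(r+1)\delta$ about $i$ contains at most twice as many points of $\mathcal X$ as the ball of radius $2r\delta$. Then $r\le\log_2B$. Add the closed $\delta$-neighborhood of the points of $\mathcal X$ in the smaller ball to the family. Delete the larger ball from $\mathcal X$ and repeat. The added sets are disjoint, and they cover the balls of at least half of the initial $\mathcal X$. This gives $D=4\log_2B+2$ and $T=1+\log_2B$.

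\emph{Proof of Corollary~\ref{cor:price}.} A set $A_a$ with a client contains that client's whole group, so $|J(U)|\le q$. Apply Lemma~\ref{lem:cut} to each singleton $J=\{a\}$, using the protocol of the chosen client. This gives the bound for $J(U)$ with an extra factor $q$. The rest of the proof is unchanged.

For necessity, let each group have one BS with many requests on the left of a bridge, and one BS without requests on its right. Let $v=1$ between groups, and let all other links have large budgets. With $F$ bits on the bridge, any one group can send its cache across, and its risk tends to zero as its sample grows. Now apply Lemma~\ref{lem:cut} with $\delta=1/8$ and $U$ the right side, left unsplit at every depth. Risk at most $1/64$ for all groups requires at least $qC/17\ge qF/170$ bits on the bridge.

\end{document}
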